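# On a Weyl Law for Constant-Coefficient Operator Equations on Generic Polytopes, and the Exact Minimax Risk of Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prior knowledge can be given to a kernel method as a set of operator equations. We determine its exact asymptotic value when the operators are linear differential operators with constant coefficients and the domain is a convex polytope in $\mathbb R^d$ in general position. Almost every rotation of any convex polytope qualifies. The system may be overdetermined and of any type and order, provided that the dimension $r$ of its complex characteristic variety satisfies $1\le r\le d-1$. We prove that the Sobolev regularization operator, restricted to the solutions, obeys a Weyl law $N(\Lambda)\sim W\Lambda^r$. The constant $W$ is positive and is given explicitly in terms of the $r$-dimensional faces and projections of the polytope. For Sobolev order above $d/2$, uniform design and Gaussian noise, we deduce the minimax risk with its exact constant and give a kernel which attains it.

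## 1 Introduction

Much of what is known about a function in advance can be written as linear equations: an invariance, a vanishing interaction, a law of physics. Smola and Schölkopf [15] showed how any number of such operator equations can be combined with data in one regularized risk functional. Their framework raises two questions. How many measurements is a given set of equations worth? And which kernel makes the best use of it?

Both questions depend on the spectrum of the regularization operator on the space of solutions. Doumèche, Bach, Biau and Boyer [6] reduced convergence rates to such a spectral problem and solved it for $d/dx$ on an interval. Doumèche [5] obtained minimax orders for single elliptic and hyperbolic equations with constant coefficients, where an exact law gives the Sobolev rate in dimension $d-1$. Other recent rates assume a common eigenbasis [8] or a decomposition of the capacity [4]. Priors supported on the solutions of a general system were constructed in [9].

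The order of the risk cannot distinguish Laplace's equation from the wave equation. For this one needs exact spectral asymptotics. These are classical for solutions of elliptic equations, by the work of Birman and Solomyak [2], and for boundary values of holomorphic functions [3]. We know of no such result for general non-elliptic or overdetermined systems.

We prove one here, for all constant-coefficient systems with $1\le r\le d-1$ on convex polytopes in general position. The degrees of freedom are of two kinds. Some are attached to the $r$-dimensional faces and decay away from them. The others spread along parallel $(d-r)$-dimensional planes and are counted by projections of the domain. The main work is to show that there are no others to leading order, although $\Lambda^r$ is a vanishing fraction of the $\Lambda^d$ degrees of freedom of an unconstrained function. We do this by matching a family of explicit solutions against a nearly equal number of linear conditions, in the spirit of Landau's density theorems [12]. The passage from eigenvalues to risk is Pinsker's method [14, 17].

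Section 2 states the estimation problem and section 3 describes the algebra of the equations near a face. Section 4 contains the two theorems and section 5 applies them. Sections 6 to 8 prove the Weyl law. Appendices A and B prove the positivity of $W$ and the formula for the risk.

## 2 Risk Minimization under Operator Equations

Let $\Omega\subset\mathbb R^d$ be the nonempty interior of a bounded convex polytope. We want to estimate a function $f:\Omega\to\mathbb R^p$ which is known to satisfy

$$\hat A_1f=\dots=\hat A_qf=0\quad\text{in }\Omega \tag{1}$$

in the sense of distributions. Each $\hat A_i$ is a row of $p$ differential operators with real constant coefficients. No boundary conditions are given.

Fix an integer $s\ge1$. With $\|\cdot\|$ the norm of $L_2(\Omega)$, the regularization term is

$$\|\hat Pf\|^2=\|f\|^2+\|\nabla^sf\|^2,\qquad \|\nabla^sf\|^2=\sum_{|\alpha|=s}\frac{s!}{\alpha!}\|\partial^\alpha f\|^2 .$$

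The solutions of (1) in $H^s(\Omega)$ form a Hilbert space $\mathcal H$, compactly embedded in $L_2$. Let $e_1,e_2,\dots$ be $L_2$-orthonormal eigenfunctions of the form $\|\nabla^sf\|^2$ on $\mathcal H$, with eigenvalues $\lambda_1\le\lambda_2\le\dots$, and put

$$N(\Lambda)=\#\{j:\lambda_j\le\Lambda^{2s}\}.$$

This is the largest dimension of a space of solutions on which $\|\nabla^sf\|\le\Lambda^s\|f\|$. It does not change under complexification, so we use complex solutions when computing it.

The measurements are $Y_i=f(X_i)+\varepsilon_i$ for $i=1,\dots,l$. The $X_i$ are uniform on $\Omega$, the $\varepsilon_i$ are $\mathcal N(0,\sigma^2I_p)$, and all are independent. For fixed $\sigma,R>0$ the minimax risk is

$$\mathcal R_l=\inf_{\hat f}\ \sup_{f\in\mathcal H,\ \|\hat Pf\|\le R}\mathbf E\|\hat f-f\|^2 .$$

## 3 Roots and Faces

Write $D=-i\partial$ and regard the $\hat A_i$ as rows of polynomials in $D$. They generate a submodule $J\subset\mathbb C[\omega]^p$. The top-degree parts of all elements of $J$ generate a submodule $J_0$, the *principal system*. The *characteristic variety* is the cone

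$$V=\{\omega\in\mathbb C^d:\ \text{some }a\ne0\text{ satisfies }B(\omega)a=0\text{ for all }B\in J_0\}.$$

Let $r$ be its complex dimension. **We assume $1\le r\le d-1$ throughout.**

Let $V_{\mathbb R}$ be the set of real points at which $V$ is smooth of dimension $r$. Since $V$ is invariant under conjugation, this is a real $r$-dimensional manifold, possibly empty. We write $dS$ for its surface measure, $T_\omega$ for its tangent space, and $\pi_\omega$ for the orthogonal projection onto $T_\omega$. The *multiplicity* $m(\omega)$ is the length of $\mathbb C[\omega]^p/J_0$ along the component of $V$ through $\omega$. For a single scalar equation it is the exponent of the corresponding factor of the principal symbol.

Let $F$ be an $r$-dimensional face, $F^\circ$ its relative interior, and $E_F$ its direction space. With the origin in $F$ we split

$$x=y+z,\qquad \omega=\xi+\tau,$$

where $y,\xi$ are the components along $E_F$ and $z,\tau$ those along $E_F^\perp$. There is an open pointed cone $C_F\subset E_F^\perp$ such that $\Omega\subset E_F+C_F$, with equality near $F^\circ$. The unit vectors on its extreme rays are called its *edges*. Our first condition is that no such face is characteristic:

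$$V\cap(E_F^\perp\otimes\mathbb C)=\{0\}\quad\text{for every $r$-dimensional face }F. \tag{G1}$$

The projection of $V$ to $E_F\otimes\mathbb C$ is then finite. It is therefore a local isomorphism outside a subvariety of lower dimension, and null sets of $V_{\mathbb R}$ and of $E_F$ correspond to each other.

To keep track of lower order terms, put $B^\sharp(t,\omega)=t^{\deg B}B(\omega/t)$ for $B\in J$. Let $\mathcal M$ be the quotient of $\mathbb C[t,\omega]^p$ by all the $B^\sharp$. As for any homogenization, $t$ is not a zero divisor on $\mathcal M$, and $\mathcal M/t\mathcal M=\mathbb C[\omega]^p/J_0$ (see [7]).

**Lemma 1 (Reduction to Ordinary Differential Equations)**
*Assume (G1) and fix $F$. Then $\mathcal M$ is finitely generated over $\mathbb C[t,\xi]$. There are a polynomial $\Delta(t,\xi)$ with $\Delta(0,\cdot)\not\equiv0$ and polynomial rows $b=(b_1,\dots,b_\rho)$ which form a basis of $\mathcal M[1/\Delta]$ over $\mathbb C[t,\xi,1/\Delta]$.*

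*Define matrices $L_j(t,\xi)$ and $U(t,\xi)$ by $\tau_jb=L_jb$ and $I_p=Ub$ in this module. The $L_j$ commute. Where $\Delta\ne0$, the solutions $e^{i\xi\cdot y}u(z)$ of the equations $B^\sharp(t,D)g=0$ are given bijectively by*

$$u(z)=Ue^{iL\cdot z}a,\qquad a\in\mathbb C^\rho . \tag{2}$$

**Proof:**
By (G1), $\mathcal M/(t,\xi)\mathcal M$ has finite dimension. The graded Nakayama lemma gives finite generation. Localized at the prime $(t)$, the module is torsion free over a discrete valuation ring, hence free. It is therefore free after inverting one polynomial $\Delta\notin(t)$.

For a solution, $w=b(t,\xi+D_z)u$ satisfies $D_{z_j}w=L_jw$ and $u=Uw$. This gives (2) with $a=w(0)$. Conversely, suppose a row $B$ equals $U_Bb$ in the module. Applying $B(t,\xi+D_z)$ to (2) gives $U_Be^{iL\cdot z}a$. So (2) solves the equations and has $w(0)=a$. ∎

We call the functions (2) *profiles* and the joint eigenvalues $\tau(t,\xi)$ of the $L_j$ *roots*. Each root has an algebraic multiplicity and a spectral projector $\Pi$.

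A function of small $t>0$ and real $\xi$ is *tame* near $\xi_0$ if, after multiplication by a power of $t$, it is analytic in $(t^{1/n},\xi)$ near $(0,\xi_0)$ for some $n$. A nonzero tame function equals $t^\gamma(c(\xi)+o(1))$ with $c\ne0$ outside a closed null set. There its reciprocal is tame, and so is its square root if it is positive. Thus near almost every $\xi$, linear algebra and orthonormalization can be carried out with tame coefficients. A tame function which stays bounded converges with all its $\xi$-derivatives as $t\to0$.

Near almost every $\xi$, the distinct roots form a covering which can ramify only over $t=0$. They are therefore holomorphic in $(t^{1/n},\xi)$ for some $n$, with constant multiplicities and tame projectors. We call $\xi+\tau(0,\xi)$ the *limit* of the root. A root is *travelling* if $\operatorname{Im}\tau=O(t)$. For any other root, near almost every $\xi$,

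$$\operatorname{Im}\tau=t^\gamma(\eta(\xi)+o(1)),\qquad 0\le\gamma<1,\quad \eta(\xi)\ne0 . \tag{3}$$

**Definition 2 (General Position)**
*The polytope is in general position if (G1) holds and, for every $r$-dimensional face and almost every $\xi$,*

$$\eta(\xi)\cdot e\ne0\quad\text{for all non-travelling roots and all edges }e. \tag{G2}$$

*Such a root is called decaying if $\eta\cdot e>0$ for all edges, and growing otherwise.*

**Lemma 3 (General Position is Typical)**
*Almost every rotation of $\Omega$ is in general position. If $r=d-1$, it suffices that no facet normal lies in $V$.*

**Proof:**
The complex $(d-r)$-planes which meet the $r$-dimensional cone $V$ nontrivially form a proper algebraic subset of the Grassmannian. Its real points form a null set, which gives (G1). The vectors $\eta(\xi)$ depend on $E_F$ but not on $C_F$. Under a random orthogonal transformation, conditionally on $E_F$, each edge is uniform on the sphere of $E_F^\perp$. Fubini's theorem gives (G2). If $r=d-1$, then $E_F^\perp$ is a line and (G2) always holds. ∎

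## 4 The Weyl Law and the Optimal Kernel

The constant in the Weyl law involves only the principal system. For real $\xi\in E_F$, let $Z_F(\xi)$ be the span of the functions $u(z)=e^{i\tau\cdot z}\times(\text{vector polynomial})$ such that $\operatorname{Im}\tau\cdot e>0$ for all edges and $e^{i\xi\cdot y}u(z)$ solves the principal system. This space has finite dimension. Its *energies* are the eigenvalues of the form

$$\sum_{|\alpha|=s}\frac{s!}{\alpha!}\int_{C_F}|(\xi+D_z)^\alpha u|^2dz \tag{4}$$

relative to $\int_{C_F}|u|^2dz$. They are at least $|\xi|^{2s}$ and are homogeneous of degree $2s$ in $\xi$. Let $n_F(\xi)$ be the number of energies which are at most $1$. Below, $|F|$ and $|\pi_\omega\Omega|$ are $r$-dimensional volumes.

**Theorem 4 (Weyl Law for Multiple Operator Equations)**
*Let (1) be a constant-coefficient system with $1\le r\le d-1$, let $\Omega$ be a convex polytope in general position, and let $s\ge1$ be an integer. Then $N(\Lambda)/\Lambda^r\to W$ as $\Lambda\to\infty$, where*

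$$W=\frac1{(2\pi)^r}\left(\sum_{\dim F=r}|F|\int_{E_F}n_F(\xi)\,d\xi+\int_{V_{\mathbb R}\cap\{|\omega|\le1\}}m(\omega)\,|\pi_\omega\Omega|\,dS(\omega)\right). \tag{5}$$

*Moreover $0<W<\infty$.*

**Theorem 5 (Exact Risk and Optimal Kernel)**
*In the setting of Theorem 4 assume also $s>d/2$, and put $\beta=s/r$. For the measurements of section 2, as $l\to\infty$,*

$$\mathcal R_l\sim\big((2\beta+1)R^2\big)^{\frac1{2\beta+1}}\left(\frac{\beta}{\beta+1}\cdot\frac{\sigma^2|\Omega|\,W}{l}\right)^{\frac{2\beta}{2\beta+1}}. \tag{6}$$

*Let $a_j=(1+\lambda_j)^{1/2}$, and define $a$ by $\frac{\sigma^2|\Omega|}{l}\sum_ja_j(a-a_j)_+=R^2$. Then (6) is attained by minimizing*

$$\frac{|\Omega|}{l}\sum_{i=1}^l|Y_i-f(X_i)|^2+\|f\|_k^2$$

*over the reproducing kernel Hilbert space of*

$$k(x,x')=\sum_j\Big(\frac a{a_j}-1\Big)_+e_j(x)e_j(x')^\top .$$

In (6) the sample size enters only through $l/W$. For two systems with the same $r$, the ratio of their constants $W$ is therefore the asymptotic ratio of the numbers of measurements needed for the same risk.

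## 5 Applications

Let $\kappa_r$ be the volume of the unit ball of $\mathbb R^r$. The energy of a single exponential $e^{i\omega\cdot x}a$ is $|\omega|^{2s}$, with the Hermitian norm.

**Example 6 (Tangent Constraints)**
Let $f$ be scalar, and require its derivatives to vanish in all directions orthogonal to an $r$-dimensional subspace $T$. Then $V_{\mathbb R}=T$, all roots are travelling, and $W=\kappa_r|\pi_T\Omega|/(2\pi)^r$. This is the classical Weyl law on the projection of $\Omega$.

**Example 7 (Laplace and Helmholtz Equations)**
Here $r=d-1$, and every polytope is in general position. Each facet has the single profile $e^{-|\xi|z}$, with energy $(2|\xi|^2)^s$. Hence

$$W=\frac{\kappa_r|\partial\Omega|}{(2\sqrt2\,\pi)^r}.$$

**Example 8 (Wave and Maxwell Equations)**
Take the wave equation with unit speed on $\Omega=(0,T)\times G$, where $G\subset\mathbb R^r$ is any convex polytope. Since $|\pi_\omega\Omega|=\frac12\sum_F|\pi_\omega F|$, we may count each real root on each facet with weight $\frac12$.

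On the top and bottom facets there are two real roots, with $|\omega|^2=2|\xi|^2$. On a lateral facet write $\xi=(\xi_0,\xi')$, where $\xi_0$ is the time frequency. For $|\xi'|<|\xi_0|$ there are two real roots, with $|\omega|^2=2\xi_0^2$. For $|\xi'|>|\xi_0|$ there is one decaying root, with $|\omega|^2=2|\xi'|^2$. Adding up gives

$$W=\frac{2\kappa_r|G|+2\kappa_{r-1}T|\partial G|}{(2\sqrt2\,\pi)^r}.$$

On the unit cube of $\mathbb R^4$ a wave thus needs asymptotically $11/8$ times as many measurements as a harmonic function. Decaying modes, which a count of real plane waves would miss, make up $6/11$ of its constant. Maxwell's equations in vacuum have the same roots with two polarizations each, so their $W$ is twice that of the wave equation.

**Example 9 (Cauchy–Riemann Equations)**
Let $f$ consist of the real and imaginary parts of a holomorphic function on $\Omega\subset\mathbb C^r$, so that $d=2r$. General position means that no $r$-dimensional face contains a complex direction. An exponential $e^{w\cdot x}$ decays from $F$ exactly when $\bar w$ lies inside the outer normal cone of $F$. Its tangential frequency is the projection of $i\bar w$ to $E_F$, and $|\omega|^2=2|w|^2$.

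Let $c_F$ be the Jacobian of the map $\bar w\mapsto\xi$, and $\psi_F$ the fraction of $E_F^\perp$ occupied by the normal cone. Counting the conjugate exponentials as well, we get

$$W=\frac{2\kappa_r}{(2\sqrt2\,\pi)^r}\sum_{\dim F=r}c_F\,\psi_F\,|F| .$$

The sum is Kazarnovskii's pseudovolume, known from the zeros of exponential sums [11].

## 6 Counting the Modes

From now on $\Omega$ is in general position and $F$ denotes an $r$-dimensional face. We first express (5) through the roots at $t>0$. The difficulty is that a decaying root may have a real limit.

**Lemma 10 (Limit Energies)**
*Near almost every $\xi$, the profiles of the decaying roots have an orthonormal basis in $L_2(C_F)$ with tame coefficients. The matrix $\mathcal E_F(t,\xi)$ of the form (4) in this basis converges locally uniformly as $t\to0$. The eigenvalues of $\mathcal E_F(0,\xi)$ are the energies of $Z_F(\xi)$, together with $|\omega|^{2s}$ for each decaying root with real limit $\omega$, repeated according to multiplicity.*

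**Proof:**
By triangulating $C_F$, the integrals $\int_{C_F}z^\alpha e^{i(\tau-\bar\tau')\cdot z}dz$ are rational in $\tau-\bar\tau'$. So the Gram matrix is tame, and the basis exists.

Group the roots by their limits. Each group of profiles is invariant under $D_z$. For a non-real limit, the total projector of the group is analytic in $t$ and the profiles decay at a uniform exponential rate. These groups together converge to $Z_F(\xi)$ in every Sobolev norm.

Now let $u$ belong to a group with real limit $\xi+\tau_0$. Fix a direction $e$ inside $C_F$; the cone is a union of half-lines parallel to $e$. On each of them, $e^{-i\tau_0\cdot z}u$ solves a monic equation of order at most $\rho$ whose characteristic roots tend to zero. The Landau–Kolmogorov inequality $\|v^{(j)}\|\le C\|v\|^{1-j/n}\|v^{(n)}\|^{j/n}$ on $L_2(0,\infty)$ then gives

$$\|e\cdot(D_z-\tau_0)u\|=o(\|u\|). \tag{7}$$

Such directions span $E_F^\perp$, so on this group the form (4) equals $(|\xi+\tau_0|^{2s}+o(1))\|u\|^2$.

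Let $v$ belong to another group. Choose $e$ so that $e\cdot(D_z-\tau_0)$ is boundedly invertible on that group, and write $v=e\cdot(D_z-\tau_0)v_1$. Integrate $\langle u,v\rangle$ by parts along the half-lines. The interior term is $o(\|u\|\|v\|)$ by (7). So is the boundary term: the squared norm of the boundary values of $u$ is at most $2\|u\|\,\|e\cdot(D_z-\tau_0)u\|$, and the same bound holds for $v_1$.

Since $D_z$ is bounded on each group, the cross terms of (4) also tend to zero. Thus $\mathcal E_F$ is bounded and tame, and its limit has the stated eigenvalues. ∎

**Lemma 11 (Faces Tile Projections)**
*Near almost every $\omega\in V_{\mathbb R}$, the roots with limit $\omega$ for the different faces correspond bijectively, preserving multiplicities and the property of being travelling. For a non-travelling root, let $\mathcal F$ be the set of faces for which it is decaying. Then, as measures on $V_{\mathbb R}$,*

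$$\sum_{F\in\mathcal F}|F|\,d\xi_F=|\pi_\omega\Omega|\,dS(\omega),$$

*where $\xi_F$ is the projection of $\omega$ to $E_F$.*

**Proof:**
Each root parametrizes a sheet of the support of $\mathcal M$ in the variables $(t^{1/n},\omega)$. At $t=0$ the sheet is $V$, which is locally a graph over every $E_F\otimes\mathbb C$. By the implicit function theorem the whole sheet is such a graph. The multiplicity of the root is the length of $\mathcal M$ along the sheet, so it does not depend on $F$.

Take a point $\omega'$ of the sheet with real projection to $E_{F'}$. Let $\xi$ be its complex projection to $E_F$, and let $\omega''$ be the point of the sheet over $\operatorname{Re}\xi$. Taylor expansion gives

$$\operatorname{Im}\omega'=\operatorname{Im}\omega''+\Theta\operatorname{Im}\xi+o(|\operatorname{Im}\xi|),$$

where $\Theta:E_F\to T_\omega$ inverts the projection. Projecting to $E_{F'}$ shows that $|\operatorname{Im}\xi|\le C|\operatorname{Im}\omega''|$. Hence travelling roots correspond to travelling roots. For the others, the vectors $\eta_F\in E_F^\perp$ in (3) are all congruent to one vector $\eta$ modulo $T_\omega$.

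Consider the image of $\bar\Omega$ under $x\mapsto(\pi_\omega x,\eta\cdot x)$. Its lower facets project to a tiling of $\pi_\omega\bar\Omega$, as in [1]. Each lower facet comes from a face of dimension at least $r$ on which some element of $\eta+T_\omega$ is minimal. That element equals $\eta_F$ for any $r$-dimensional subface $F$. By (G2) the face is $F$ itself, and $F\in\mathcal F$. Conversely each $F\in\mathcal F$ gives a lower facet, because $\pi_\omega$ is injective on $F$. So $\sum_{\mathcal F}|\pi_\omega F|=|\pi_\omega\Omega|$.

Finally $|F|\,d\xi_F=|\pi_\omega F|\,dS$, since the two projections between $E_F$ and $T_\omega$ have the same Jacobian. ∎

Let $m_0(\omega)$ be the total multiplicity of the travelling roots with limit $\omega$. Fix $K\ge2$, to be chosen in section 8. Take $K'>K$ so that all points of $V$ over $|\xi|\le K$ have $|\omega|<K'$. Define

$$\mathcal N(E)=\frac1{(2\pi)^r}\Bigg(\sum_F|F|\int_{|\xi|\le K}\#\{\text{eigenvalues of }\mathcal E_F(0,\xi)\text{ at most }E\}\,d\xi+\int_{\substack{\omega\in V_{\mathbb R},\ |\omega|\le K'\\ |\omega|^{2s}\le E}}m_0\,|\pi_\omega\Omega|\,dS\Bigg).$$

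The total $W_K=\mathcal N(\infty)$ is finite, since the numbers of roots are bounded and $V_{\mathbb R}$ is semialgebraic. The multiplicities of all roots with limit $\omega$ add up to $m(\omega)$ almost everywhere. So Lemmas 10 and 11 and homogeneity give

$$\mathcal N(E)=WE^{r/2s}\qquad(E\le K^{2s}). \tag{8}$$

## 7 Constructing Solutions

Let $h\to0$ and let $t=t(h)\in[h/2,h]$. In this section and the next, a *solution* is a smooth function near $\bar\Omega$ with $B^\sharp(t,hD)g=0$ for all $B\in J$. For $t=h$ this is (1). We write $\mathfrak q(g)=h^{2s}\|\nabla^sg\|^2$, and $\mathfrak q(g,v)$ for the associated sesquilinear form.

A quantity is *negligible* if it is $O(h^n)$ for all $n$, and $\approx$ denotes equality up to negligible terms. A family of functions is *tempered* if each $C^n$ norm is bounded by a power of $1/h$. We use the semiclassical wavefront set [18]: $(x,\omega)\notin WF(g)$ if, for some cutoff $\chi$ with $\chi(x)\neq0$, the integral $\int e^{-i\omega'\cdot x'/h}\chi g\,dx'$ is negligible for all $\omega'$ near $\omega$.

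A *symbol* is a function $a(\xi)$, depending on $h$, with support in a fixed compact set and all derivatives $O(h^{-M})$ for one $M$. A tame function times a cutoff is a symbol. The operator $a(hD_y)$ is convolution in $y$ with a kernel which is negligible away from $0$. When applying it to a function on $\bar\Omega$, we cut the kernel off to a small ball. This makes sense in $\Omega$ and near $F^\circ$.

We use non-stationary phase [10, Theorem 7.7.1] in the following form. Let $\tau$ be a root, and let $z$ be bounded with $\operatorname{Im}\tau\cdot z\ge-Ch$ on $\operatorname{supp}a$. Then

$$\int e^{i(\xi\cdot y+\tau\cdot z)/h}a(\xi)\,d\xi \tag{9}$$

is negligible, and rapidly decreasing in $y$, at positive distance from the points $y=-\nabla_\xi(\operatorname{Re}\tau(0,\xi)\cdot z)$ with $\xi\in\operatorname{supp}a$. For a travelling root, (9) is thus concentrated near the planes $T_\omega^\perp$. For a decaying root and $z\in\bar C_F$ it is concentrated at $y=z=0$, by (3). The same holds with $e^{iL\cdot z/h}\Pi$ in place of $e^{i\tau\cdot z/h}$, since the two differ by a polynomial in $z/h$ with tame coefficients.

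Fix a small $\epsilon>0$. Call a frequency *regular* if it avoids the finitely many closed null sets excluded in our constructions, for all faces. Choose

- compact polytopes $F'\subset F^\circ$;
- finite unions of cubes $\Xi_F\subset E_F\cap\{|\xi|\le K\}$, consisting of regular frequencies whose real limits are regular;
- a compact regular set $\Xi\subset V_{\mathbb R}\cap\{|\omega|\le K'\}$ containing all real limits over the $\Xi_F$.

We take $\Xi$ to be a finite union of graphs over cubes of $E_{F_0}$, for one fixed face $F_0$. Each of these sets is chosen to miss measure at most $\epsilon$ of the set containing it.

**Proposition 12 (Wave Packets)**
*For small $h$ there are spaces of solutions $\mathcal P_-$ and $\mathcal P_+$, whose unit vectors are tempered, with the following properties. Here $C$ does not depend on $\epsilon$.*

*(i) $\dim\mathcal P_-\ge(W-C\epsilon)h^{-r}$ and $\dim\mathcal P_+\ge(W_K-W-C\epsilon)h^{-r}$.*

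*(ii) $\mathfrak q(v)\le\|v\|^2$ on $\mathcal P_-$, and $(1+\epsilon)\|v\|^2\le\mathfrak q(v)\le C_\epsilon\|v\|^2$ on $\mathcal P_+$.*

*(iii) For every $\delta>0$ there is a compact $\Omega_0\subset\Omega$ as follows. Let $g$ be tempered, and assume:*

- *(Q1) $WF(g)$ does not meet $\Omega_0\times\Xi$;*
- *(Q2) for all $F$ and $(x,\xi)\in F'\times\Xi_F$ there is a cutoff $\phi$, equal to $1$ near $\xi$, such that $\phi(hD_y)D^\alpha g$ is negligible near $x$ in $\bar\Omega$ for every $\alpha$.*

*Then all unit vectors $v\in\mathcal P_+$ satisfy*

$$|\langle g,v\rangle|+|\mathfrak q(g,v)|\le\delta\big(\|g\|+\mathfrak q(g)^{1/2}\big)+o(1).$$

**Proof:**
Subdivide the frequency sets into cubes $Q$, so small that $\mathcal E_F(0,\xi)$ and $|\omega|^{2s}$ vary by less than $\epsilon$ over each. For a cube of side $\ell$, choose $\phi\in C_c^\infty(Q)$ such that the translates of $|\phi|^2$ by $(1-\epsilon)\ell\mathbb Z^r$ have constant sum. Let $\phi_\nu(y)$ be the normalized kernel of $\phi(hD_y)$, translated to

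$$y_\nu=\frac{2\pi h\nu}{(1-\epsilon)\ell},\qquad\nu\in\mathbb Z^r .$$

As for Meyer's scaling function [13], the $\phi_\nu$ are orthonormal.

*Decaying packets.* Take the basis $u_j(t,\xi,z)$ of Lemma 10, rotated so that $\mathcal E_F(0,\cdot)$ is diagonal at the centre of $Q$. The packets are

$$h^{-(d-r)/2}\,u_j(t,hD_y,z/h)\,\phi_\nu,\qquad y_\nu\in F'.$$

They are solutions by Lemma 1. By Plancherel's theorem they are orthonormal on $E_F+C_F$, and there $\mathfrak q$ acts on them as the multiplier $\mathcal E_F(t,\xi)$. By (9) each packet is concentrated at its point $y_\nu$. So restricting to $\Omega$ changes both forms negligibly. Different faces have negligible interaction, and so do different cubes.

*Travelling packets.* Use the face $F_0$. Put two travelling roots in the same class if they differ by $O(t)$. For a class with representative $\tau$, the profiles evaluated at $z/h$ have the form

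$$e^{i\operatorname{Re}\tau\cdot z/h}\,v(t,\xi,tz/h),$$

where $v$ is an exponential polynomial with bounded tame exponents and tame coefficients. Choose a tame basis $v_j$ which is orthonormal on the unit ball of the last variable. It is bounded, so it converges smoothly on bounded sets, and its limit is again orthonormal and entire.

Fix a compact set in $\Omega$ whose projections miss volume at most $\epsilon$ of those of $\Omega$. Let $\omega$ be the limit of $\tau$ at the centre of $Q$. The packets are

$$e^{i\operatorname{Re}\tau(t,hD_y)\cdot z/h}\,v_j(t,hD_y,tz/h)\,\phi_\nu ,$$

for those $\nu$ such that $y_\nu+T_\omega^\perp$ meets this compact set. They are solutions. One cube and one class give one *family*. Let $v$ be a combination of the packets of a family, with coefficient vector $c$. We need three estimates, valid when the cubes are small enough.

First,

$$C_\epsilon^{-1}|c|\le\|v\|,\qquad\|(hD)^\alpha v\|\le C_{\epsilon,\alpha}|c| . \tag{10}$$

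The upper bound is Plancherel's theorem on each plane $z=\text{const}$. For the lower bound, split the indices $\nu$ into finitely many groups. By (9) we can do this so that each group has a small ball of values of $z$ over which its packets are concentrated inside $\Omega$. On this ball the $v_j$ are uniformly linearly independent, so they have a smooth dual basis. The packets formed from the dual basis are biorthogonal to the original ones, satisfy Bessel's inequality up to a constant, and are negligible outside $\Omega$. They recover the coefficients of the group from $v|_\Omega$.

Second, for $\delta_1>0$,

$$\int_{x\in\Omega,\ \operatorname{dist}(x,\partial\Omega)<\delta_1}|(hD)^\alpha v|^2\le C_{\epsilon,\alpha}\,\delta_1|c|^2 . \tag{11}$$

Indeed, each facet contains an $r$-dimensional face $F$, and the frequency surface $\xi+\operatorname{Re}\tau$ is also a graph over $E_F$. So Plancherel's theorem bounds the norm of $(hD)^\alpha v$ on every plane parallel to $E_F$. The smooth dependence of the amplitude on $z$ is handled by treating it as a separate parameter and applying the Sobolev inequality in that parameter. The layer along the facet is covered by a set of such planes of transversal measure $O(\delta_1)$.

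Third, different families are asymptotically orthogonal for both forms. By (11) it suffices to check this after inserting a cutoff $\chi\in C_c^\infty(\Omega)$. In terms of frequency amplitudes normalized in $L_2(d\xi)$, the inner product then has a kernel bounded by $C_nh^{-r}(1+|\omega-\omega'|/h)^{-n}$ for every $n$. The distance between the two frequency surfaces, divided by $h$, tends to infinity. By Schur's test the operator norm tends to zero.

By (11), travelling families are also asymptotically orthogonal to decaying ones. Moreover the Fourier transform of $\chi v$ is concentrated near the frequency surface. So, using (11) again, $\mathfrak q(v)/\|v\|^2$ lies within $o(1)$ of the range of $|\omega|^{2s}$ over the cube.

*Conclusion.* Let $\mathcal P_-$ be spanned by the packets whose limit energy at the centre of their cube is at most $1-3\epsilon$. Let $\mathcal P_+$ be spanned by those for which it is at least $1+3\epsilon$. Then (ii) holds. Counting lattice points and using (8) gives (i).

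For (iii), each decaying packet is, for fixed $z$, the kernel of a multiplier supported in $\Xi_F$, concentrated at a point of $F'$. By (Q2) and a partition of unity in $\xi$, its pairing with $g$ is negligible. The same holds for derivatives.

For the travelling part of $v$, choose $\chi$ equal to $1$ outside a layer so thin that (11) bounds the contribution of $1-\chi$ as required. Put $\Omega_0=\operatorname{supp}\chi$. The contribution of $\chi$ is negligible by (Q1). ∎

Taking $t=h=1/\Lambda$ and letting $\epsilon\to0$, the spaces $\mathcal P_-$ give

$$\liminf_{\Lambda\to\infty}N(\Lambda)/\Lambda^r\ge W. \tag{12}$$

## 8 Completeness

We now show that about $W_Kh^{-r}$ linear conditions force a solution to be almost orthogonal to $\mathcal P_+$ and to have no low frequencies.

**Lemma 13 (Sampling)**
*Let $\mathcal C\subset\mathbb R^r\times\mathbb R^r$ be compact and $\epsilon'>0$. For small $h$ there are at most $(|\mathcal C|+\epsilon')(2\pi h)^{-r}$ linear conditions with the following property. If a polynomially bounded family of scalar functions $u$ with fixed compact support satisfies them, then $WF(u)\cap\mathcal C=\emptyset$.*

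**Proof:**
Let $\phi$ be supported in a cube of side $\ell$. Let $\psi$ be supported where $\phi=1$, and let $\check\psi$ be the kernel of $\psi(hD)$. Expanding in a Fourier series on the cube gives

$$\psi(hD)u=(2\pi h/\ell)^r\sum_\nu(\phi(hD)u)(y_\nu)\,\check\psi(\cdot-y_\nu),\qquad y_\nu=2\pi h\nu/\ell .$$

If the samples vanish in a spatial cube, then $\psi(hD)u$ is negligible in its interior. Cover $\mathcal C$ by finitely many products of open cubes with total volume below $|\mathcal C|+\epsilon'$. ∎

Fix a face $F$, a tempered family of solutions $g$, and a regular frequency $\xi$. Put $w=b(t,hD)g$, and write $[a]=a(hD_y)w$ for a matrix symbol $a$ supported near $\xi$. If a polynomial row $B$ equals $U_Bb$ in the module, then clearing denominators gives

$$\phi(hD_y)B(t,hD)g\approx[\phi U_B],\qquad hD_{z_j}[a]\approx[aL_j],\qquad hD_{y_j}[a]\approx[a\xi_j]. \tag{13}$$

A root with projector $\Pi$ is *quiet* at $(x,\xi)$ if $[\phi\Pi]$ is negligible near $x$ in $\bar\Omega$, for some cutoff $\phi$ equal to $1$ near $\xi$. It is *silenced* at $(x,\xi)$ if this holds near $x$ within the plane $x+E_F$.

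A projector of rank $m$ factors through $\mathbb C^m$ with tame matrices. So by Lemma 13, a root of multiplicity $m$ can be silenced on a compact set $\mathcal C$ over one plane at the cost of $m(|\mathcal C|+\epsilon')(2\pi h)^{-r}$ linear conditions on $g$.

**Lemma 14 (Transport)**

*(a) A growing root is quiet at every $x\in F^\circ$. Every non-travelling root is quiet at every $x\in\Omega$.*

*(b) A decaying root which is silenced at $(x,\xi)$, with $x\in F^\circ$, is quiet there.*

*(c) Let a travelling root with limit $\omega$ be silenced at $(x_1,\xi)$, with $x_1\in\Omega$. Then it is quiet at $(x,\xi)$ for every $x\in\Omega\cup F^\circ$ on the plane $x_1+T_\omega^\perp$.*

*(d) For $x\in\Omega$ and regular $\omega\in V_{\mathbb R}$ over $\xi$, we have $(x,\omega)\notin WF(g)$ if and only if all travelling roots with limit $\omega$ are quiet at $(x,\xi)$.*

**Proof:**
For a displacement $v=v_y+v_z$ and $0\le\theta\le1$, put

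$$a_\theta=\phi\,\Pi\,\exp\big(-i\theta(\xi\cdot v_y+L\cdot v_z)/h\big).$$

Suppose the kernels of the $a_\theta$ are polynomially bounded and concentrated in a ball of $E_F$. Suppose also that the segment from $x$ to $x+v$, thickened by twice this ball, lies in $\bar\Omega$. Then (13) applies to $a_\theta$ and shows that $\frac d{d\theta}[a_\theta](x+\theta v)$ is negligible. Hence

$$[\phi\Pi](x)\approx[a_1](x+v). \tag{14}$$

In each case below, the concentration of the kernels follows from (9).

(a) Take $v$ to be a small fixed positive multiple of a direction $e$ with $\eta\cdot e<0$. Near $F^\circ$ we take $e$ to be an edge; in $\Omega$ any such direction will do. Then $a_1$ is negligible, since $\gamma<1$ in (3).

(b) For a point $y+z$ near $x$, take $v=-z$. The right side of (14) is, up to a negligible term, a convolution of the silenced function with a kernel concentrated within $O(|z|)$ of the origin.

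(c) For a point near $x$, take $v\in T_\omega^\perp$ leading to the plane $x_1+E_F$. The phase of $a_\theta$ is stationary at $\xi$ in the limit. So the kernels are concentrated in a ball whose radius is of the order of the diameter of $\operatorname{supp}\phi$. By convexity the thickened segment lies in $\bar\Omega$ when this diameter is small. Conclude as in (b).

(d) By (13), $(hD_{z_j}-\tau_j(t,hD_y))^\rho[\phi\Pi]$ is negligible for every $j$. By ellipticity, the wavefront set of $[\phi\Pi]$ contains only limits of this root over $\operatorname{supp}\phi$. It is also contained in $WF(g)$. Again by (13), all $(hD)^\alpha[\phi\Pi]$ are $O(h^{-M})$ for one $M$. So $[\phi\Pi]$ is negligible near any point over which it has no wavefront set. Taking $\phi$ with small support proves one direction.

Conversely, $\phi(hD_y)g\approx U(t,hD_y)\sum_\Pi[\phi\Pi]$. Roots with other limits contribute nothing at $(x,\omega)$, and non-travelling roots contribute nothing by (a). ∎

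Part (d) describes the travelling roots without reference to a face, so it lets us pass from one face to another. The next lemma explains why only faces of dimension $r$ appear in (5).

**Lemma 15 (Descent to the Faces)**
*For a face $G$ of any dimension, including $\bar\Omega$, put $I_{G,\alpha}(\omega)=\int_Ge^{-i\omega\cdot x/h}(hD)^\alpha g$. There is an integer $n_0$, depending only on the system and $\Omega$, with the following property. If $g$ is a tempered family of solutions and $I_{F,\alpha}$ is negligible on the real ball $|\omega|\le K$ for all $r$-dimensional $F$ and $|\alpha|\le n_0$, then so is $I_{\bar\Omega,0}$.*

**Proof:**
Let $\dim G>r$. Choose an $r$-dimensional face $F\subset G$ and a direction $e$ of $G$ orthogonal to $F$. By Lemma 1, $\mathcal M$ is annihilated by a polynomial $P(t,\xi,\tau\cdot e)$ which is monic of some degree $n$ in $\tau\cdot e$. The operator $P(t,hD)$ is tangent to $G$ and annihilates all derivatives of $g$. Integration by parts on $G$ therefore expresses $P\,I_{G,\alpha}$ as a bounded combination of the $I_{G',\alpha'}$, where $G'$ is a facet of $G$ and $|\alpha'|<|\alpha|+n$.

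Suppose these are negligible on the ball. Within distance $\varrho$ of any point of the ball there is another point of the ball at which $|P|\ge c\varrho^n$. The Lipschitz constant of $I_{G,\alpha}$ is $O(h^{-M})$ for some $M$. So

$$|I_{G,\alpha}|\le C_jh^j\varrho^{-n}+C\varrho h^{-M}\qquad\text{for all }j.$$

Taking $\varrho=h^{j/(n+1)}$ shows that $I_{G,\alpha}$ is negligible. Induction on $\dim G$ finishes the proof. ∎

**Proof of Theorem 4:**
By (12) and Appendix A, it remains to bound $N$ from above.

*Choice of $K$.* Let $g$ be tempered, with $\|g\|$ and $\mathfrak q(g)$ bounded, and let $I_{\bar\Omega,0}$ be negligible on $|\omega|\le K$. Extend $g$ boundedly to $H^s(\mathbb R^d)$ and truncate its Fourier transform to the ball of radius $K/h$. The truncation has negligible inner product with $g$ on $\Omega$. Hence

$$\|g\|^2\le CK^{-s}\|g\|\,\mathfrak q(g)^{1/2}+o(1),$$

with $C$ depending only on $\Omega$ and $s$. Fix $K\ge2$ with $CK^{-s}\le\frac12$. Then

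$$\mathfrak q(g)\ge4\|g\|^2-o(1). \tag{15}$$

*Smoothing.* Put $h=1/\Lambda$, and take a space of dimension $N(\Lambda)$ in $\mathcal H$ on which $\mathfrak q(f)\le\|f\|^2$. With the origin in $\Omega$, mollify $f$ at scale $ch^2$ for a small $c$, and evaluate at $(1-h^2)x$. This changes $f$ in $L_2$ by at most $Ch^2\|\nabla f\|\le C'h\|f\|$. It increases $\mathfrak q$ by a factor at most $1+O(h^2)$.

We obtain a space $\mathcal X$ of dimension $N(\Lambda)$, consisting of smooth solutions with $t=(1-h^2)h$. Its unit vectors are tempered, and

$$\mathfrak q(f)\le(1+o(1))\|f\|^2\qquad(f\in\mathcal X). \tag{16}$$

Apply Proposition 12 with this $t$ and a small $\delta$, to be chosen after $\epsilon$. For $x\in F'$ and a real limit $\omega$ over $\Xi_F$, the plane $x+T_\omega^\perp$ is a graph over $E_F^\perp$, so it enters $\Omega$. By compactness we may enlarge $\Omega_0$ so that it meets all these planes.

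*The conditions.* We impose three sets of linear conditions on a solution $g$.

1. For each $F$, silence all decaying roots on $F'\times\Xi_F$.

2. For the face $F_0$ and each travelling root with limit in $\Xi$, consider the map
$$(x,\xi)\mapsto\big(y+\nabla_\xi(\tau(0,\xi)\cdot z),\ \xi\big).$$
For fixed $\xi$ its fibres are the planes $x+T_\omega^\perp$, and it preserves volume over each plane $z=\text{const}$. The image of the pairs with $x\in\Omega_0$ is compact, with volume at most $\int|\pi_\omega\Omega|\,dS$ over the corresponding part of $\Xi$. Cut this image into finitely many small compact pieces which overlap in null sets. Each piece is the image of a compact set over a single plane $z=\text{const}$, lying inside $\Omega$. Silence the root on these sets.

3. For each $F$ and $|\alpha|\le n_0$, apply Lemma 13 to the components of $1_F(hD)^\alpha g$, on the closure of $(F\times\{|\xi|\le K\})\setminus(F'\times\Xi_F)$.

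The first two sets contain at most $(W_K+\epsilon)h^{-r}$ conditions, by the definition of $W_K$. The third contains at most $C\epsilon h^{-r}$.

Let a tempered family $g$ satisfy them all. By the second set and Lemma 14(c), the travelling roots for $F_0$ are quiet throughout $\Omega_0$. By Lemma 14(d), (Q1) holds.

Now take any $F$ and $(x,\xi)\in F'\times\Xi_F$. The growing roots are quiet there by (a), and the decaying roots by (b). By (Q1) and (d), each travelling root is quiet at a point of $\Omega_0$ on $x+T_\omega^\perp$, and hence at $x$ by (c). So all roots are quiet, and (13) gives (Q2).

Together with the third set of conditions, (Q2) shows that $1_F(hD)^\alpha g$ has no wavefront set over $|\xi|\le K$. Thus Lemma 15 applies, and (15) holds for $g$ whenever $\|g\|$ and $\mathfrak q(g)$ are bounded.

*The count.* Suppose that, along a sequence $h\to0$, $\dim\mathcal X+\dim\mathcal P_+$ exceeds the number of conditions. Then there are $f\in\mathcal X$ and $v\in\mathcal P_+$, with $\|f\|^2+\|v\|^2=1$, such that $g=f-v$ satisfies them all. By (15) and Proposition 12,

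$$\mathfrak q(f)-\|f\|^2\ge\epsilon\|v\|^2+3\|g\|^2-C_\epsilon\delta-o(1).$$

Since $1\le3\|v\|^2+2\|g\|^2$, the right side is at least $\epsilon/3-C_\epsilon\delta-o(1)$. For small $\delta$ this contradicts (16). Therefore, for small $h$,

$$N(\Lambda)\le(W_K+C\epsilon)h^{-r}-\dim\mathcal P_+\le(W+C'\epsilon)\Lambda^r .$$

Letting $\epsilon\to0$ proves the theorem. ∎

## 9 Discussion

For the problems considered here, the asymptotic value of a set of operator equations is described by two numbers. The dimension $r$ of the complex characteristic variety fixes the rate, and $W$ fixes the number of measurements needed at that rate. Lower order terms change neither, once the principal system $J_0$ is given. They can move a mode from the interior to the boundary, but Lemma 11 shows that the count stays the same.

The kernel of Theorem 5 depends on the domain as well as on the equations. It does not depend on the measured values. In general we know it only through its eigenfunction expansion.

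Several cases are not covered. The proof needs flat faces and constant coefficients. It excludes characteristic faces, such as the initial face of a space-time box for the heat equation. It also treats the equations as known exactly throughout $\Omega$. The exact constant when they are measured with noise at finitely many points, as the framework of [15] allows, is not determined here.

## A Positivity of the Constant

If $V_{\mathbb R}$ is nonempty, the second term of (5) is positive. Suppose it is empty. For each $F$, consider the real $\xi$ over which some point $\xi+\tau\in V$ has $\operatorname{Im}\tau\cdot e=0$ for some edge. By (G2) they form a null set, which is semialgebraic. So there is a nonzero polynomial $\Delta_F(\xi)$ which vanishes on this set. Let $V_1$ be an $r$-dimensional component of $V$. By (G1), the product $\tilde\Delta(\omega)=\prod_F\Delta_F(\xi_F)$ does not vanish identically on $V_1$.

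Place the origin in $\Omega$, so that $H(\omega)=\max_{x\in\bar\Omega}(-x\cdot\operatorname{Im}\omega)$ is at least $c|\operatorname{Im}\omega|$ for some $c>0$. The function $H+\operatorname{Re}\sum_j\omega_j^2$ vanishes at $0$ and is at least $\varrho^2$ on the sphere $|\omega|=\varrho=c/2$. For small $\epsilon>0$, all minimizers of

$$\Phi=H+\operatorname{Re}\sum_j\omega_j^2-\epsilon\log|\tilde\Delta|$$

on $V_1\cap\{|\omega|\le\varrho\}$ therefore lie inside the ball, and they have $\tilde\Delta\ne0$. Choose a minimizer $\omega$ of largest modulus. Let $G$ be the face on which the maximum defining $H(\omega)$ is attained.

Suppose $\dim G<r$. Then $V_1$ contains a nonconstant analytic curve through $\omega$ whose projection to the directions of $G$ is constant. Near $\omega$ on this curve, $H$ is given by a single vertex of $G$. So $\Phi$ is harmonic there, and hence constant. By the maximum principle the curve contains minimizers of larger modulus, a contradiction.

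So $G$ contains an $r$-dimensional face $F$. For this face, $\omega=\xi+\tau$ has real $\xi$, and $\operatorname{Im}\tau\cdot e\ge0$ for all edges. The inequalities are strict because $\Delta_F(\xi)\ne0$. The finite projection $V_1\to E_F\otimes\mathbb C$ is open, so $Z_F\ne0$ on a neighbourhood of $\xi$. By homogeneity $n_F\ge1$ on a set of positive measure, and $W>0$. ∎

## B Proof of Theorem 5

Put $\varsigma^2=\sigma^2|\Omega|/l$, $\ell_j=(1-a_j/a)_+$ and $n=\#\{j:a_j<a\}$. Theorem 4 gives $n\sim Wa^{1/\beta}$ and $a_j\sim(j/W)^\beta$. Hence

$$\mathcal R^*:=\varsigma^2\sum_j\ell_j\sim\frac{\beta\varsigma^2n}{\beta+1},\qquad R^2=\varsigma^2a^2\sum_j\ell_j(1-\ell_j)\sim\frac{a^2\mathcal R^*}{2\beta+1}.$$

Solving these relations shows that $\mathcal R^*$ is asymptotic to the right side of (6), and that $a\asymp l^{s/(2s+r)}$.

Write $f=\sum_j\theta_je_j$, and let $\theta$ denote the vector of the first $n$ coefficients. Let $\Psi(x)$ be the matrix with columns $e_1(x),\dots,e_n(x)$, and put

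$$\hat\Sigma=\frac{|\Omega|}l\sum_i\Psi(X_i)^\top\Psi(X_i),\qquad\mathbf E\hat\Sigma=I.$$

*Upper bound.* Since $s>d/2$, the Gagliardo–Nirenberg inequality gives $\|u\|_\infty^2\le Ca^{d/s}\|u\|^2$ on the span of $e_1,\dots,e_n$. So $\|\Psi(x)\|^2\le Cl^{1-c}$ for some $c>0$. The matrix Chernoff inequality [16] bounds the probability that $\|\hat\Sigma-I\|>\delta$, for $\delta<1$, by $2n\exp(-\delta^2l^c/C)$. Take $\delta=l^{-c/3}$. The exceptional probability is then smaller than any power of $l$.

With $\Gamma=\operatorname{diag}(a_j/(a-a_j))_{j\le n}$, the estimator satisfies

$$\hat\theta-\theta=(\hat\Sigma+\Gamma)^{-1}(-\Gamma\theta+u+\zeta).$$

Given the design, the noise term $\zeta$ is centred with covariance $\varsigma^2\hat\Sigma$. The vector $u$ consists of the empirical inner products of $e_1,\dots,e_n$ with $\sum_{j>n}\theta_je_j$. It is centred, and $\mathbf E|u|^2\le Cl^{-c}R^2/a^2=o(\mathcal R^*)$.

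Since $\Gamma\ge I/a$, the conditional risk is always bounded by a power of $l$. So the exceptional event contributes $o(\mathcal R^*)$. Outside it,

$$(\hat\Sigma+\Gamma)^{-1}=(I+O(\delta))(I+\Gamma)^{-1},\qquad(I+\Gamma)^{-1}=\operatorname{diag}(\ell_j).$$

Uniformly over $\sum_ja_j^2\theta_j^2\le R^2$, the risk is therefore at most $o(\mathcal R^*)$ plus $1+o(1)$ times

$$\sum_j(1-\ell_j)^2\theta_j^2+\varsigma^2\sum_j\ell_j^2\le\frac{R^2}{a^2}+\varsigma^2\sum_j\ell_j^2=\mathcal R^* .$$

*Lower bound.* Fix $\epsilon>0$. Let $\theta_1,\dots,\theta_n$ be independent centred Gaussians with variances $T_j=(1-\epsilon)\varsigma^2(a/a_j-1)$, and set the other coefficients to zero. With $T=\operatorname{diag}(T_j)$, Jensen's inequality bounds the Bayes risk from below:

$$\mathbf E\operatorname{tr}\big(T^{-1}+\hat\Sigma/\varsigma^2\big)^{-1}\ge\operatorname{tr}\big(T^{-1}+I/\varsigma^2\big)^{-1}\ge(1-\epsilon)\mathcal R^* .$$

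The sum $\sum_ja_j^2\theta_j^2$ has mean $(1-\epsilon)R^2$, and each term has mean at most $\varsigma^2a^2=O(1/n)$. So it exceeds $R^2$ with probability at most $e^{-c_\epsilon n}$.

Any estimator can be projected onto the closed convex set $\{f\in\mathcal H:\|\hat Pf\|\le R\}$ without increasing its risk on that set. By the Cauchy–Schwarz inequality, the prior mass outside the set then contributes $O(e^{-c_\epsilon n/2})=o(\mathcal R^*)$ to its Bayes risk. Hence $\mathcal R_l\ge(1-\epsilon-o(1))\mathcal R^*$ for every $\epsilon>0$. ∎
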